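\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,stmaryrd}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}

\begin{document}
\title{How Strong Is the Cure for Raster Grid Pathology?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind ptychography recovers an object together with the unknown probe that scans it. A regular raster scan leaves periodic ambiguities, and suitable irregular scans are known to remove them. We ask how firmly they are removed. The strength of a scan is defined as the best constant in the inequality that bounds the probe error, modulo the inherent ambiguities, by the misfit of the exit waves.

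For an arbitrary scan of a large enough convex region with $50\%$ overlap, the strength is shown to be comparable to one minus the tallest side peak of a local structure factor of the scan positions. The estimate is nonlinear, global, and uniform in the sizes of the probe and the object. For slightly perturbed rasters of step size $\tau$ we find the exact asymptotic value $4\pi^2\lambda/\tau^2$ of the strength for small errors, where $\lambda$ is the arithmetic minimum of the local covariance of the displacements. At $50\%$ overlap, randomly displaced rows and columns, independently displaced positions, and an optimal periodic pattern have strengths in the ratio $2:3:4$. Finally, large Fermat spirals and concentric circles are shown to have strength bounded below independently of the probe size.
\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized beam, the probe, across it and recording a diffraction pattern at each stop. The probe is seldom known accurately, so it is reconstructed along with the object \cite{MR,Thibault}. This is blind ptychography, and its success depends on where the stops are. On a regular raster, a periodic pattern can be moved from the probe to the object without changing the data, a defect known as raster grid pathology \cite{Thibault}. Experimenters avoid it by displacing the raster positions, or by scanning along concentric circles \cite{Dierolf} or a Fermat spiral \cite{Huang}.

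Fannjiang \cite{F} described the ambiguities of the raster scan. He also proved that displacing its rows and columns by a few pixels cures the pathology, given about $50\%$ overlap and a co-primality condition. Fannjiang and Chen \cite{FC} extended the cure to further perturbed rasters and to a class of mixing schemes, and showed that perturbed rasters need this much overlap. Bendory, Edidin and Eldar \cite{BEE} determined the ambiguities of the one-dimensional raster for generic signals.

These are uniqueness theorems, and they cannot rank two scans that both give uniqueness. Yet such scans behave differently. In the simulations of \cite{F,FZ}, displacing all positions independently works better than displacing whole rows and columns. This is taken in \cite{F} as a sign that more disorder is better, and the same paper asks whether its analysis extends to circles and spirals. Stability estimates such as those of \cite{PS} assume a known probe, and so do not see the pathology. An error analysis of the blind problem, aimed at the field of view, is presented in \cite{Jenkins}.

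The question of this paper is how strong the cure is: once the exact ambiguities are gone, how close can a wrong probe come to being one? We know of no earlier answer.

To make the question precise, let $\cM=\lb0,m-1\rb^2$, $m\ge8$, be the support of the probe $\mu$, where $\lb k,l\rb$ is the set of integers from $k$ to $l$. Let $\cT$ be a set of $N$ shifts, and let $f$ be the object, defined on $\cT+\cM$. The shifts lie in $\Z^2$, except in Section \ref{sec:raster}, where we use the periodic boundary condition. Let $\nu$ and $g$ be estimates of $\mu$ and $f$. All four functions are assumed not to vanish.

The analysis in \cite{F} starts from the local uniqueness of the exit waves, proved in \cite{FC} for random probes under certain prior information:
\begin{equation}\label{local}
\nu(x)g(x+t)=z_t\,\mu(x)f(x+t),\qquad x\in\cM,\quad t\in\cT.
\end{equation}
The unimodular numbers $z_t$ are the block phases. In terms of $A=\mu/\nu$ and $H=g/f$, this reads
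\begin{equation}\label{exact}
H(x+t)=z_tA(x),\qquad x\in\cM,\quad t\in\cT.
\end{equation}
Write $\chi_w(x)=e^{\im w\cdot x}$. For a scan in $\Z^2$, \eqref{exact} always has the solutions $A=c\chi_w$, $H=c\chi_w$, $z_t=\chi_w(t)$. These are the inherent ambiguities of scaling and affine phase.

For any nonzero function $A$ on $\cM$ we therefore define the \emph{probe error} $\ep(A)$ and the \emph{residual} $\rho(A)$ by
\begin{equation}\label{defs}
\ep(A)=\min_{c\in\mathbb C,\,w\in\R^2}\frac{\|A-c\chi_w\|}{\|A\|},\qquad
\rho(A)^2=\min_{H,\,|z_t|=1}\frac1N\sum_{t\in\cT}\frac{\|H(\cdot+t)-z_tA\|^2}{\|A\|^2},
\end{equation}
with norms in $\ell^2(\cM)$. The residual is the misfit in \eqref{local}, weighted by $1/|\nu f|$. When $\mu,\nu,f$ are unimodular it is exactly the least relative misfit of the exit waves. The \emph{strength} of the scan, and its strength for small errors, are
\begin{equation}\label{gamma}
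\gamma=\inf_{\ep(A)>0}\frac{\rho(A)^2}{\ep(A)^2},\qquad
\gamma_0=\lim_{\eta\downarrow0}\ \inf_{0<\ep(A)\le\eta}\frac{\rho(A)^2}{\ep(A)^2}\ \ge\gamma .
\end{equation}
Thus $\gamma^{-1/2}$ is the condition number for splitting the exit waves into a probe and an object. A bound on $\ep$ also bounds the mean square error of the object on the blocks, up to block phases and inherent ambiguities, by the triangle inequality.

Like the results of \cite{F}, our lower bounds on the strength concern the relation \eqref{local}. We do not estimate the error made in passing from intensities to exit waves. Our upper bounds hold for the measured Fourier magnitudes as well (Lemma \ref{lem:test}), and so limit every reconstruction method.

\subsection{Our contribution}
We first determine the strength of an arbitrary scan with $50\%$ overlap, up to a factor that depends only on the largest number of exposures of a pixel (Theorem \ref{thm:general}):
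\[
\gamma\asymp\gamma_0\asymp1-\max_{2\pi/m\le|w|\le\pi}S(w).
\]
Here $S$ is a structure factor in which only overlapping probe positions interfere. Neither closeness to a raster nor smallness of the error is assumed. The case of zero residual shows that, for all these scans, the block phases are affine and raster grid pathology is the only possible pathology.

Second, we find the sharp constant for a slightly perturbed raster of step size $\tau$ (Theorem \ref{thm:sharp}):
\[
\gamma_0=\bigl(1+O(\tau^{-1/3})\bigr)\,\frac{4\pi^2}{\tau^2}\min_{\xi\in\Z^2\setminus\{0\}}\xi^\top\Sigma\,\xi .
\]
The matrix $\Sigma$ is the mean covariance of the displacements of the probes that share a raster cell. At $50\%$ overlap, independent displacements are then asymptotically $3/2$ times as strong as random displacements of rows and columns. Disorder is not the cause, since an explicit periodic pattern is stronger than both and is asymptotically optimal (Corollary \ref{cor:234}).

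Every perturbation by a bounded number of pixels has strength $O(\tau^{-2})$. Our third result is that large Fermat spirals and concentric circles do not deteriorate in this way: their strength is bounded below independently of $m$ (Theorem \ref{thm:curved}). For large scans this answers the question of \cite{F}, with stability in addition to uniqueness.

Section \ref{sec:structure} introduces the local structure factor and two basic lemmas. General scans are treated in Section \ref{sec:general}, perturbed rasters in Section \ref{sec:raster}, and curved scans in Section \ref{sec:curved}. Section \ref{sec:con} concludes.

\section{Local structure factor}\label{sec:structure}

For vectors, $|\cdot|$ is the maximum norm, $|\cdot|_2$ is the Euclidean norm, and $e_1,e_2$ are the unit vectors. The norm of $\ell^2(E)$ is $\|\cdot\|_E$. We often use the variance identity
\begin{equation}\label{var}
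\min_h\sum_i\pi_i\|a_i-h\|^2=\frac12\sum_{i,i'}\pi_i\pi_{i'}\|a_i-a_{i'}\|^2,
\end{equation}
valid for points $a_i$ of a Hilbert space and probability weights $\pi_i$. The minimum is attained at the mean.

For a pixel $y\in\cT+\cM$, let $\cT_y=\{t\in\cT:y-t\in\cM\}$ be the set of shifts that illuminate it. Put $k(y)=\#\cT_y$ and $\kappa=\max_yk(y)$. Every $m\times m$ square of pixels contains at most $\kappa$ shifts. For a function $a$ on $\cM$, let
\begin{equation}\label{Q}
Q(a)=\min_h\frac1N\sum_{t}\|h(\cdot+t)-a\|_\cM^2
=\frac1N\sum_y\frac1{2k(y)}\sum_{t,t'\in\cT_y}|a(y-t)-a(y-t')|^2.
\end{equation}

For $\cT\subset\Z^2$, the \emph{local structure factor} and its gap are
\begin{equation}\label{S}
S(w)=\frac1{Nm^2}\sum_y\frac1{k(y)}\Bigl|\sum_{t\in\cT_y}e^{\im w\cdot t}\Bigr|^2,\qquad
\beta=1-\max_{2\pi/m\le|w|\le\pi}S(w).
\end{equation}
Since $\sum_yk(y)=Nm^2$, we have $0\le S\le S(0)=1$ and
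\begin{equation}\label{SQ}
1-S(w)=\frac{Q(\chi_w)}{m^2}=\frac1N\sum_{t,t'}W_{tt'}|\chi_w(t'-t)-1|^2,\qquad
W_{tt'}=\frac1{2m^2}\sum_{y:\ t,t'\in\cT_y}\frac1{k(y)}.
\end{equation}
For a regular raster, $S=1$ on the whole reciprocal lattice. An irregular scan lowers these side peaks, and $\beta$ measures by how much.

The first lemma is the source of all our upper bounds. Let $\|a\|_*$ be the distance in $\ell^2(\cM)$ from $a$ to the affine functions.

\begin{lemma}\label{lem:test}
For every real function $a$ on $\cM$,
\begin{equation}\label{test}
\gamma_0\|a\|_*^2\le Q(a).
\end{equation}
Moreover, let $h$ attain the minimum in \eqref{Q}. As $\eta\downarrow0$, the estimates $\nu=\mu e^{-\im\eta a}$ and $g=fe^{\im\eta h}$ have probe error $\eta\|a\|_*/m+o(\eta)$. For any linear isometry $\Phi$, such as the oversampled Fourier transform, they satisfy
\[
\frac1N\sum_t\bigl\|\,|\Phi(\nu g(\cdot+t))|-|\Phi(\mu f(\cdot+t))|\,\bigr\|^2\le\|\mu\|_\infty^2\|f\|_\infty^2\,\eta^2Q(a).
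\]
\end{lemma}

\begin{proof}
The function $h$ is real, so $|e^{\im\eta h(x+t)}-e^{\im\eta a(x)}|\le\eta|h(x+t)-a(x)|$. This gives the last inequality, and also $\rho(e^{\im\eta a})^2\le\eta^2Q(a)/m^2$.

The functions $c\chi_w$, $c\ne0$, form an embedded submanifold of $\mathbb C^\cM$, because $c$ and $w$ modulo $2\pi$ can be read off from three pixels. Its tangent space at the constant $1$ is $\{c+\im w\cdot x:c\in\mathbb C,\,w\in\R^2\}$. Hence the distance from $e^{\im\eta a}$ to this manifold is $\eta\|a\|_*+o(\eta)$, and \eqref{test} follows.
\end{proof}

The second lemma says that each step of the scan is an approximate period of $A$, up to a phase. Given $A$, $H$ and $(z_t)$, put
\[
R_t=H(\cdot+t)-z_tA,\qquad r_t=\|R_t\|_\cM.
\]

\begin{lemma}\label{lem:pair}
If $t$ and $t'=t+s$ belong to $\cT$, then
\[
\|A(\cdot+s)-z_{t'}\bar z_tA\|_{\cM\cap(\cM-s)}\le r_t+r_{t'}.
\]
\end{lemma}

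\begin{proof}
For $x,x+s\in\cM$ we have $z_tA(x+s)-z_{t'}A(x)=R_{t'}(x)-R_t(x+s)$.
\end{proof}

In proving lower bounds we always normalize $\|A\|=1$ and let $H$ and $(z_t)$ attain the minimum in \eqref{defs}. Then $\sum_tr_t^2=N\rho^2$, where $\rho=\rho(A)$.

\section{General scans}\label{sec:general}

We say that $\cT\subset\Z^2$ has \emph{half overlap} if there is a compact convex set $\Omega\subset\R^2$, containing a translate of $[-3m,3m]^2$, such that
\begin{equation}\label{half}
\cT\subseteq\Omega\subseteq\cT+[-m/4,m/4]^2.
\end{equation}
In words, probes of half the width would still cover the scanned region. A sufficiently large raster has half overlap exactly when $\tau\le m/2$.

Before stating the theorem, we show that $m/4$ cannot be increased even by half a pixel. The necessity of $50\%$ overlap for perturbed rasters was first shown in \cite[Section 8]{FC}.

\begin{ex}
Let $m=2\tau$ and $\cT=\{(a_k,a_l)\}$, where the differences $a_{k+1}-a_k$ take both of the values $\tau,\tau+1$ and no other. Then \eqref{half} holds with $m/4+1/2$ in place of $m/4$, and $\beta>0$ by \eqref{SQ}.

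Fix a unimodular $\zeta\ne1$. Let $A=1$ on the left half of $\cM$ and $A=\zeta$ on the right half, and give the shift $(a_k,a_l)$ the block phase $\zeta^k$. Only the right half of a probe in column $k$ meets column $k+1$, and it meets only left halves there. So \eqref{exact} defines $H$ consistently, and $\gamma=0$.
\end{ex}

\begin{thm}\label{thm:general}
Suppose that $\cT$ has half overlap.

{\bf (I).} There is a constant $c_\kappa>0$, depending only on $\kappa$, such that
\begin{equation}\label{main1}
c_\kappa\,\beta\le\gamma\le\gamma_0\le100\,\beta .
\end{equation}

{\bf (II).} Let $\Gamma$ be the lattice generated by $\cT-\cT$. If \eqref{exact} holds with $A\ne0$, then
\[
z_t=z\chi_w(t),\quad t\in\cT,\qquad A=\chi_wu\quad\text{on }\cM,
\]
for some unimodular $z$, some $w\in\R^2$, and some $\Gamma$-periodic function $u$ on $\Z^2$. Conversely, every such choice gives a solution. In particular, the inherent ambiguities are the only ones if and only if $\Gamma=\Z^2$.
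\end{thm}

\begin{rmk}
Part (II) is a periodicity statement of Fine--Wilf type \cite{FW}. Its closest relative is the theorem of Lagarias and Pleasants \cite[Theorem 2.2]{LP}: a Delone set is a crystal if, for some $T$, the occurrences of each of its patches of radius $T$ have covering radius less than $T/3$. They transfer a short local period $s$ to a point $y$ by means of a patch centered near $y$. Step 2 below uses the same device, with a block centered near $y+s/2$. That choice gives the sharp overlap. In their argument it likewise replaces $1/3$ by $1/2$, which their examples show cannot be exceeded.
\end{rmk}

\begin{rmk}\label{rmk:steps}
The last inequality in \eqref{main1} holds without \eqref{half}, and it shows that a strong scan needs many different steps. Suppose overlapping pairs realize only $r$ nonzero differences $t'-t$. Divide the unit circle into $K=\lceil m^{2/r}\rceil-1\ge m^{2/r}/2$ equal arcs. Since $K^r<m^2$, two of the $m^2$ characters $\chi_w$, $w\in(2\pi/m)\Z^2$, take values in the same arc at each of these differences. Applying \eqref{SQ} to their quotient, and using $\sum W_{tt'}=N/2$, gives $\beta\le8\pi^2m^{-4/r}$.

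Strength independent of $m$ therefore requires $r\gtrsim\log m$. This is the familiar obstruction to expansion in abelian Cayley graphs \cite{AR}.
\end{rmk}

In the rest of this section, $c$ and $C$ are positive constants that depend only on $\kappa$. An ordered pair $P=(t,t')$ of shifts is \emph{short} if its step $s_P=t'-t$ satisfies $|s_P|\le m/2$. Each shift belongs to at most $C$ short pairs.

\begin{lemma}\label{lem:chain}
Under \eqref{half}, any two shifts $t,t'$ are joined by a chain of short pairs whose shifts lie within $m/4$ of the segment $[t,t']$. If $|t-t'|\le2m$, the chain can be taken to have at most $C$ pairs. Moreover, the three quantities
\[
1-S(w),\qquad\frac1N\sum_{P\ \mathrm{short}}|\chi_w(s_P)-1|^2,\qquad\frac1N\sum_{|t-t'|\le m}|\chi_w(t'-t)-1|^2
\]
are within a factor $C$ of one another.
\end{lemma}

\begin{proof}
The segment lies in $\Omega$, so it is covered by those closed squares $t''+[-m/4,m/4]^2$, $t''\in\cT$, that meet it. As it is connected, the squares of $t$ and $t'$ are linked by a sequence of distinct such squares, each meeting the next. Their centers form the chain. If $|t-t'|\le2m$, there are at most $C$ available centers.

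Apply the Cauchy--Schwarz inequality along these chains. Each short pair is used by at most $C$ pairs with $|t-t'|\le m$, so the third quantity is at most $C$ times the second. The weights in \eqref{SQ} are at most $1/2$, vanish when $|t-t'|\ge m$, and are at least $1/(8\kappa)$ on short pairs. This gives the remaining comparisons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We begin with the upper bound. Let $2\pi/m\le|w|\le\pi$, say with $|w_1|=|w|$, and put $k=\lceil\pi/(4|w|)\rceil$. Then $k\le m/4$ and $\pi/4\le k|w|\le\pi$. The second difference
\[
a\mapsto a(\cdot+2ke_1)-2a(\cdot+ke_1)+a
\]
is defined on at least half of $\cM$, has norm at most $4$, and annihilates affine functions. On $\chi_w$ its values have modulus at least $4\sin^2(\pi/8)$. Hence
\[
\|\chi_w\|_*^2\ge\tfrac12\sin^4(\pi/8)\,m^2\ge m^2/100.
\]
Adding \eqref{test} for the real and imaginary parts of $\chi_w$ and using \eqref{SQ}, we obtain $\gamma_0\le100(1-S(w))$.

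For the lower bound, write $\zeta_P=z_{t'}\bar z_t$ and $r_P=r_t+r_{t'}$ for a short pair $P=(t,t')$.

\emph{Step 1. A patch with small residual.} Call a shift $t$ deep if $t+[-5m/2,5m/2]^2\subseteq\Omega$. Let $\Omega'$ be $\Omega$ contracted by the factor $1/12$ about the center of its square of side $6m$. By convexity, $\Omega'+[-11m/4,11m/4]^2\subseteq\Omega$. Every point of $\Omega'$ is therefore within $m/4$ of a deep shift, so there are at least $\operatorname{area}(\Omega)/(36m^2)$ deep shifts.

On the other hand, the squares $t+[-m/2,m/2)^2$ lie in a dilate of $\Omega$ by $7/6$ and cover no point more than $\kappa$ times. Thus $Nm^2\le\kappa(7/6)^2\operatorname{area}(\Omega)$, and at least $N/(49\kappa)$ shifts are deep. By averaging, some deep shift $t_0$ satisfies
\begin{equation}\label{patch}
\sum_{|t-t_0|\le3m}r_t^2\le C\rho^2 .
\end{equation}
After a translation of the scan and a change of global phase, $t_0=0$ and $z_0=1$.

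\emph{Step 2. Every short step is an approximate period on the patch.} Let $o$ be the center of $\cM$, and let $\cB(r)=\{y\in\Z^2:|y-o|\le rm\}$, so that $\cM=\cB(1/2)$. We claim that every short pair $P$, wherever it lies in the scan, satisfies
\begin{equation}\label{transfer}
\|H(\cdot+s_P)-\zeta_PH\|_{\cB(5/2)\cap(\cB(5/2)-s_P)}\le C(\rho+r_P).
\end{equation}
Let $s=s_P$ and $y,y+s\in\cB(5/2)$. The point $y+s/2-o$ lies in $\Omega$, so it is within $m/4$ of a shift $t$, and $|t|\le3m$. Since $|s/2|\le m/4$, both $x=y-t$ and $x+s$ lie in $\cM$. Hence
\[
H(y+s)-\zeta_PH(y)=z_t\bigl[A(x+s)-\zeta_PA(x)\bigr]+R_t(x+s)-\zeta_PR_t(x).
\]
By Lemma \ref{lem:pair}, the pixels $y$ assigned to a given $t$ contribute at most $r_P+2r_t$ in norm. At most $C$ shifts occur, so \eqref{patch} gives \eqref{transfer}.

\emph{Step 3. Reduction to a finite Fourier sum.} Choose shifts $t^1,t^2$ within $m/4$ of $me_1,me_2$. Then $|\det(t^1,t^2)|\ge m^2/2$. Join each of them to $0$ by Lemma \ref{lem:chain} and expand the determinant bilinearly. This produces two short pairs in the patch, with steps $s_1,s_2$ and phases $\zeta_1,\zeta_2$, such that $|\det(s_1,s_2)|\ge cm^2$. Both have $r_P\le C\rho$.

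The set
\[
F=\Z^2\cap\{o+\alpha_1s_1+\alpha_2s_2:-\tfrac12\le\alpha_1,\alpha_2<\tfrac12\}\subseteq\cM
\]
is a fundamental domain for the lattice generated by $s_1,s_2$. Define $\tilde H$ on $\Z^2$ by
\[
\tilde H(y+k_1s_1+k_2s_2)=\zeta_1^{k_1}\zeta_2^{k_2}H(y),\qquad y\in F,\quad k_1,k_2\in\Z.
\]
Suppose $F+v$ meets $\cB(1)$, where $v=k_1s_1+k_2s_2$. Then $|v|\le3m/2$, and $|k_1|+|k_2|\le C$ by Cramer's rule. Move along $[0,v]$ and round the two coefficients to the nearest integers, changing one at a time. This gives a path from $0$ to $v$ of at most $C$ steps $\pm s_1,\pm s_2$ that stays within $m/2$ of the segment. The corresponding translates of $F$ lie in $\cB(5/2)$. Summing \eqref{transfer} along these paths gives
\begin{equation}\label{bloch}
\|H-\tilde H\|_{\cB(1)}\le C\rho,\qquad\text{and hence}\qquad\|A-\tilde H\|_\cM\le C\rho .
\end{equation}

We can expand $\tilde H=\sum_{w\in\mathcal W}b_w\chi_w$, where
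\[
\mathcal W=\{w\in(\R/2\pi\Z)^2:\chi_w(s_1)=\zeta_1,\ \chi_w(s_2)=\zeta_2\}.
\]
These characters are orthogonal on each translate of $F$ by the lattice. If $\omega\in[-\pi,\pi]^2$ represents the difference of two distinct elements of $\mathcal W$, then $\omega\cdot s_1$ and $\omega\cdot s_2$ lie in $2\pi\Z$ and are not both zero. Since $|\omega\cdot s_\ell|\le m|\omega|$, it follows that
\begin{equation}\label{sep}
|\omega|\ge2\pi/m .
\end{equation}

\emph{Step 4. One frequency dominates.} For every short pair, $F$ and $F+s_P$ lie in $\cB(1)$. So \eqref{transfer} and \eqref{bloch} give $\|\tilde H(\cdot+s_P)-\zeta_P\tilde H\|_F\le C(\rho+r_P)$. Squaring and summing over $P$, we get
\begin{equation}\label{dw}
\#F\sum_{w\in\mathcal W}|b_w|^2d(w)^2\le C\rho^2,\qquad d(w)^2:=\frac1N\sum_{P\ \mathrm{short}}|\chi_w(s_P)-\zeta_P|^2 .
\end{equation}
Let $w_0$ minimize $d$ on $\mathcal W$. For any other $w\in\mathcal W$, the triangle inequality eliminates the unknown phases:
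\[
2d(w)\ge d(w)+d(w_0)\ge\Bigl(\frac1N\sum_{P\ \mathrm{short}}|\chi_{w-w_0}(s_P)-1|^2\Bigr)^{1/2}\ge c\sqrt\beta .
\]
The last inequality uses Lemma \ref{lem:chain} and \eqref{sep}. Thus $\sqrt\beta\,\|\tilde H-b_{w_0}\chi_{w_0}\|_F\le C\rho$. At most $C$ lattice translates of $F$ cover $\cM$, and $\beta\le1$. So \eqref{bloch} yields $\sqrt\beta\,\ep(A)\le C\rho$, which proves (I).

For (II), run the same argument with $\rho=0$. Then $A=\tilde H$ on $\cM$, and \eqref{dw} shows that $d(w)=0$ whenever $b_w\ne0$. Short pairs connect $\cT$, so each such $w$ satisfies $z_t=\chi_w(t)$ for all $t\in\cT$. These characters therefore agree on $\Gamma$, and $u=\tilde H/\chi_{w_0}$ is $\Gamma$-periodic.

Conversely, given $z,w,u$, equation \eqref{exact} holds with $H=z\chi_wu(\cdot-t_0)$ for any $t_0\in\cT$. If $\Gamma=\Z^2$, then $u$ is constant. Otherwise, the function equal to $2$ on $\Gamma$ and to $1$ elsewhere has nonconstant modulus on $\{0,e_1,e_2\}$, so it gives an ambiguity that is not inherent.
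\end{proof}

\section{Slightly perturbed raster scans}\label{sec:raster}

We now adopt the setting of \cite{F}. The object domain is the torus $\Z_n^2$, with $n=q\tau$ and $m=p\tau$ for integers $2\le p<q$. The case $p=2$ is that of $50\%$ average overlap. The shifts are
\begin{equation}\label{pert}
t_j=\tau j+\delta_j,\qquad j\in\Z_q^2,\qquad\delta_j\in\Z^2,\quad|\delta_j|\le D,
\end{equation}
where $D\ge1$ is an integer and $\tau\ge4D$. Brackets $\langle\cdot\rangle$ denote the average over $j$.

\subsection{A universal bound}
For $\xi\in\Z^2$ with $2\xi\notin\tau\Z^2$, let $a_\xi(x)=\cos(2\pi\xi\cdot(x-o)/\tau)$, where $o$ is again the center of $\cM$. This function has zero sum over $\cM$ and is even about $o$. So it is orthogonal to the affine functions, and $\|a_\xi\|_*^2=m^2/2$. On any $\tau\times\tau$ cell, and for $v,v'\in\R^2$,
\begin{equation}\label{cos}
\|a_\xi(\cdot-v)-a_\xi(\cdot-v')\|^2=\frac{\tau^2}2\bigl|e^{2\pi\im\xi\cdot(v-v')/\tau}-1\bigr|^2\le2\pi^2(\xi\cdot(v-v'))^2 .
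\end{equation}

\begin{prop}\label{prop:upper}
Every scan \eqref{pert} has $\gamma_0\le4\pi^2\sigma^2/\tau^2$, where $\sigma^2=\frac12\langle|\delta_j|_2^2\rangle$.
\end{prop}

\begin{proof}
Choose $\xi\in\{e_1,e_2\}$ with $\langle(\xi\cdot\delta_j)^2\rangle\le\sigma^2$. Taking $h=a_\xi$ in \eqref{Q} and using \eqref{cos}, we get $Q(a_\xi)\le2\pi^2p^2\sigma^2$. Now apply \eqref{test}.
\end{proof}

The pathology thus survives as a near ambiguity. By Lemma \ref{lem:test}, for a unimodular probe and object, the probe error can be as large as $\tau/(2\pi\sigma)$ times the relative misfit of the Fourier magnitudes, in the limit of small errors.

\subsection{The sharp constant}
Let $I=\lb0,p-1\rb^2$. Apart from a rim of width $D$, the cell $\tau j+\lb0,\tau-1\rb^2$ is illuminated by the probes $j-i$, $i\in I$. Their mean displacement is $\bar\delta_j=p^{-2}\sum_{i\in I}\delta_{j-i}$. Writing $v^{\otimes2}=vv^\top$, we define the \emph{local covariance}
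\begin{equation}\label{Sigma}
\Sigma=\frac1{p^2}\sum_{i\in I}\bigl\langle(\delta_{j-i}-\bar\delta_j)^{\otimes2}\bigr\rangle
=\langle\delta_j^{\otimes2}\rangle-\langle\bar\delta_j^{\otimes2}\rangle
=\frac1{2p^4}\sum_{i,i'\in I}\Sigma_{ii'},
\end{equation}
where $\Sigma_{ii'}=\langle(\delta_{j-i}-\delta_{j-i'})^{\otimes2}\rangle$.

Some arithmetic hypothesis is needed, since $\gamma_0=0$ if $\tau$ and all the displacements are even. Ours is a quantitative analogue of the co-primality condition in \cite{F}. Fix $\alpha>0$. For $\ell=1,2$, let $V_\ell$ be the set of $v\in\Z^2$ with $v_\ell\le0$ such that $\delta_{j+e_\ell}-\delta_j=v$ for at least $\alpha q^2$ indices $j$. We require that
\begin{equation}\label{coprime}
0\in V_1\cap V_2\qquad\text{and}\qquad V_1\cup V_2\ \text{generates}\ \Z^2 .
\end{equation}
For instance, it suffices that the steps $\tau e_\ell$ and $(\tau-1)e_\ell$, $\ell=1,2$, each occur with frequency at least $\alpha$.

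\begin{thm}\label{thm:sharp}
There is a constant $C$, depending only on $p,D,\alpha$, with the following property. Let the scan \eqref{pert} satisfy \eqref{coprime}, let $\tau\ge C$, and put
\[
\lambda=\min_{\xi\in\Z^2\setminus\{0\}}\xi^\top\Sigma\,\xi,\qquad\gamma_*=\frac{4\pi^2\lambda}{\tau^2}.
\]

{\bf (I).} Every $A\ne0$ satisfies, with $\ep=\ep(A)$,
\begin{equation}\label{main2}
\rho(A)^2\ge(1-C\tau^{-1/3})\,\gamma_*\,\ep^2\max\{1-\ep^2,\tfrac12\}.
\end{equation}

{\bf (II).} $\gamma_0\le(1+C/\tau)\gamma_*$.

Consequently $\gamma_0=(1+O(\tau^{-1/3}))\gamma_*$ and $\gamma\ge(\frac12-O(\tau^{-1/3}))\gamma_*$, uniformly in $q$.
\end{thm}

\begin{rmk}
For $p=2$ the covering condition \eqref{half} generally fails by a few pixels, and the proof does not use Theorem \ref{thm:general}. By \eqref{Sigma}, a displacement shared by neighboring probes contributes nothing to the strength.
\end{rmk}

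\begin{proof}
The constants $c,C$ now depend only on $p,D,\alpha$. By \eqref{Sigma} and \eqref{coprime}, the eigenvalues of $\Sigma$ lie in $[c,C]$. Hence $c\le\lambda\le C$, and $\lambda$ is attained at some $\xi$ with $|\xi|\le C$.

We first prove (II). For this $\xi$, test \eqref{Q} with $a=a_\xi$ and with $h=a_\xi(\cdot-\bar\delta_j)$ on the $j$th cell. Each difference $h(y)-a_\xi(y-t_j)$ is $O(1/\tau)$. Summing over $y\in\tau j+\cM$ instead of $y\in t_j+\cM$ changes $O(\tau)$ terms for each probe. So \eqref{cos} and \eqref{Sigma} give
\[
Q(a_\xi)\le2\pi^2p^2\lambda+C/\tau=\tfrac12m^2\gamma_*+C/\tau,
\]
and (II) follows from \eqref{test}.

For (I), we regard functions on a cell as functions on $\Z_\tau^2$. Their Fourier coefficients are indexed by integer vectors $\xi\in(-\tau/2,\tau/2]^2$ and normalized to be an isometry. Unmarked norms of such functions are those of $\ell^2(\Z_\tau^2)$.

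\emph{Step 1. A rough estimate.} Let $v\in V_\ell$ and $s=\tau e_\ell+v$. We have $\langle(r_{t_j}+r_{t_{j+e_\ell}})^2\rangle\le4\rho^2$, and a fraction at least $\alpha$ of these pairs have step $s$. So Lemma \ref{lem:pair} gives a unimodular $\zeta_s$ with
\begin{equation}\label{rough}
\|A(\cdot+s)-\zeta_sA\|_{\cM\cap(\cM-s)}\le2\rho/\sqrt\alpha .
\end{equation}
Choose $w$ with $\chi_w(\tau e_\ell)=\zeta_{\tau e_\ell}$ for $\ell=1,2$. Put $B=A\chi_{-w}$, and let $B_i=B(\tau i+\cdot)$, $i\in I$, be its $\tau\times\tau$ sub-blocks. By \eqref{rough} with $v=0$, the function $u=B_0$ satisfies
\begin{equation}\label{per}
\|B_i-u\|\le C\rho,\qquad i\in I.
\end{equation}

For any $v\in V_\ell$, the set $\cM\cap(\cM-s)$ contains a $\tau\times\tau$ square, because $v_\ell\le0$. So \eqref{rough} and \eqref{per} show that $u(\cdot+v)$ is within $C\rho$ of a unimodular multiple of $u$. By \eqref{coprime}, each $e_\ell$ is a sum of at most $C$ vectors $\pm v$. Hence there are unimodular $\zeta_1,\zeta_2$ such that
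\[
\sum_\xi|\hat u(\xi)|^2d(\xi)^2\le C\rho^2,\qquad d(\xi)^2:=\sum_{\ell=1}^2|e^{2\pi\im\xi_\ell/\tau}-\zeta_\ell|^2 .
\]
Adding an element of $(2\pi/\tau)\Z^2$ to $w$ preserves \eqref{per} and translates $\hat u$. We may therefore assume that $d$ is smallest at $0$. Then $2d(\xi)\ge d(\xi)+d(0)\ge4|\xi|/\tau$, and so
\begin{equation}\label{H1}
\sum_\xi|\xi|^2|\hat u(\xi)|^2\le C\tau^2\rho^2,\qquad\|u(\cdot+v)-u\|\le C\rho\quad\text{for }|v|\le D.
\end{equation}

\emph{Step 2. The rims are negligible at low frequencies.} Let $Y=\lb D,\tau-1-D\rb^2$. For $y\in Y$ and $i\in I$, the point $\tau i+y-\delta_{j-i}$ lies in the sub-block $i$ of $\cM$, and the shift $t_{j-i}$ carries it to the pixel $\tau j+y$. Moreover,
\[
z_{t_{j-i}}A(\tau i+y-\delta_{j-i})=\chi_w(y)\Psi_{ji}(y),\qquad\Psi_{ji}:=\zeta_{ji}B_i(\cdot-\delta_{j-i}),
\]
with unimodular constants $\zeta_{ji}$. We define $\Psi_{ji}$ on all of $\Z_\tau^2$ by reading the translation cyclically. For an operator $L$ on $\ell^2(\Z_\tau^2)$, put
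\[
\cE(L)^2=\frac1{2p^2}\sum_{i,i'\in I}\bigl\langle\|L(\Psi_{ji}-\Psi_{ji'})\|^2\bigr\rangle .
\]
Keeping only the terms of \eqref{defs} just described and applying \eqref{var} at each pixel, we get
\begin{equation}\label{core}
\cE(1_Y)\le\rho .
\end{equation}

By \eqref{per} and \eqref{H1}, $\|\Psi_{ji}-\zeta_{ji}u\|\le C\rho$. The four translates of $Y$ by $(\pm D,\pm D)$ cover the cell, so \eqref{H1} also gives $\|u\|\le C(\|u\|_Y+\rho)$. Therefore
\[
\|\Psi_{ji}-\Psi_{ji'}\|\le C|\zeta_{ji}-\zeta_{ji'}|\,\|u\|_Y+C\rho\le C\|\Psi_{ji}-\Psi_{ji'}\|_Y+C\rho,
\]
and $\cE(\mathrm{Id})\le C\rho$.

Let $K=\lfloor\tau^{1/3}\rfloor$, and let $\Pi$ be the projection onto the frequencies $|\xi|\le K$. A function on $\Z_\tau$ with $2K+1$ frequencies has at most the fraction $(2K+1)/\tau$ of its squared norm at any one point. The rim $Y^c$ consists of $2D$ rows and $2D$ columns, so
\[
\|\Pi1_{Y^c}\|^2=\|1_{Y^c}\Pi\|^2\le4D(2K+1)/\tau.
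\]
Writing $\Pi=\Pi1_Y+\Pi1_{Y^c}$ and using \eqref{core}, we conclude that
\begin{equation}\label{low}
\cE(\Pi)\le\bigl(1+C\sqrt{K/\tau}\bigr)\rho .
\end{equation}

\emph{Step 3. Elimination of the block phases.} For $b$ in the range of $\Pi$ and a positive semidefinite matrix $G$, let
\begin{align}
J_G(b)^2&=\min_{\eta\in\R^2,\,|\eta|\le K}\sum_\xi|\hat b(\xi)|^2(\xi-\eta)^\top G(\xi-\eta)\label{J1}\\
&=\frac1{2\|b\|^2}\sum_{\xi,\xi'}|\hat b(\xi)|^2|\hat b(\xi')|^2(\xi-\xi')^\top G(\xi-\xi').\label{J2}
\end{align}
The two expressions agree by \eqref{var}; the second is read as $0$ when $b=0$. By \eqref{J2}, $J_G^2$ is linear in $G$. By \eqref{J1}, $J_G$ is a minimum of seminorms, and it is Lipschitz with constant $CK$ when $\|G\|\le C$.

Fix $i,i'$, and put $b=\Pi B_i$, $\Delta_j=\delta_{j-i}-\delta_{j-i'}$ and $X_j=\zeta_{ji}\bar\zeta_{ji'}\,b(\cdot-\Delta_j)$. Since $\Pi$ commutes with translations, \eqref{var} gives
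\[
\bigl\langle\|\Pi(\Psi_{ji}-\Psi_{ji'})\|^2\bigr\rangle=\bigl\langle\|X_j-\Pi B_{i'}\|^2\bigr\rangle\ge\frac1{2q^4}\sum_{j,j'}\|X_j-X_{j'}\|^2 .
\]
For given $j,j'$, put $v=\Delta_{j'}-\Delta_j$. There is a unimodular $\zeta$, independent of $\xi$, such that
\begin{align*}
\|X_j-X_{j'}\|^2&=\sum_\xi|\hat b(\xi)|^2\,|e^{2\pi\im\xi\cdot v/\tau}-\zeta|^2\\
&\ge\frac1{2\|b\|^2}\sum_{\xi,\xi'}|\hat b(\xi)|^2|\hat b(\xi')|^2\,|e^{2\pi\im(\xi-\xi')\cdot v/\tau}-1|^2\\
&\ge\Bigl(1-\frac{CK^2}{\tau^2}\Bigr)\frac{4\pi^2}{\tau^2}J_{v^{\otimes2}}(b)^2 .
\end{align*}
Here we used \eqref{var} once more, and then $|e^{\im\phi}-1|^2\ge\phi^2(1-\phi^2/12)$.

On the torus $\langle\Delta_j\rangle=0$, so $\frac1{2q^4}\sum_{j,j'}(\Delta_{j'}-\Delta_j)^{\otimes2}=\Sigma_{ii'}$. It follows that
\[
\cE(\Pi)^2\ge\Bigl(1-\frac{CK^2}{\tau^2}\Bigr)\frac{4\pi^2}{\tau^2}\cdot\frac1{2p^2}\sum_{i,i'}J_{\Sigma_{ii'}}(\Pi B_i)^2 .
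\]
By \eqref{per}, replacing $\Pi B_i$ with $\Pi u$ changes each $J_{\Sigma_{ii'}}$ by at most $CK\rho$. By \eqref{Sigma}, $\frac1{2p^2}\sum_{i,i'}\Sigma_{ii'}=p^2\Sigma$. Combining these facts with \eqref{low}, we obtain
\begin{equation}\label{key}
\frac{2\pi}\tau\,p\,J_\Sigma(\Pi u)\le\bigl(1+C\sqrt{K/\tau}\bigr)\rho .
\end{equation}

\emph{Step 4. Return to the probe error.} The function $\psi(s)=s\max\{1-s^2,\frac12\}^{1/2}$ is increasing and $1$-Lipschitz on $[0,1]$. Now let $b=\Pi u$, extended periodically to $\cM$, so that $\|b\|_\cM=p\|b\|$. By \eqref{per} and \eqref{H1},
\[
E:=\|B-b\|_\cM\le C\tau\rho/K .
\]
Suppose $b\ne0$. Put $\pi_\xi=|\hat b(\xi)|^2/\|b\|^2$, and define $s\ge0$ by $\max_\xi\pi_\xi=1-s^2$. The sum $\sum\pi_\xi^2$ is at most $1-s^2$, and also at most $(1-s^2)^2+s^4$. So \eqref{J2} gives
\[
p^2J_\Sigma(b)^2\ge\frac\lambda2\|b\|_\cM^2\Bigl(1-\sum_\xi\pi_\xi^2\Bigr)\ge\lambda\|b\|_\cM^2\psi(s)^2 .
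\]
We have $|\,\|b\|_\cM-1|\le E$. Approximating $B$ by the largest Fourier mode of $b$ shows that $\ep\le E+s\|b\|_\cM\le s+2E$. Therefore
\[
p\,J_\Sigma(b)\ge\sqrt\lambda\,(\psi(\ep)-3E).
\]
This also holds if $b=0$, since then $E=1$. Inserting it in \eqref{key} gives
\[
\sqrt{\gamma_*}\,\psi(\ep)\le\bigl(1+C\sqrt{K/\tau}+C/K\bigr)\rho,
\]
which is \eqref{main2} by the choice of $K$.
\end{proof}

\subsection{Disorder versus design}
We compare three scans. In each of them, both coordinates of the displacement are uniformly distributed over $\lb-D,D\rb$, with variance $\sigma_D^2=D(D+1)/3$.
\begin{enumerate}
\item[(a)] \emph{Random rows and columns:} $\delta_{kl}=(\delta_k^1,\delta_l^2)$, with all entries independent.
\item[(b)] \emph{Independent positions:} all coordinates of all the $\delta_{kl}$ are independent.
\item[(c)] \emph{A periodic pattern:} $\delta_{kl}=((-1)^l\omega_k,(-1)^k\omega_l)$. Here $(\omega_k)$ has period $4D+2$ and runs through $-D,-D,-D+1,-D+1,\dots,D,D$. We take $p$ even and $q$ divisible by $4D+2$.
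\end{enumerate}
Scans (a) and (b) are those simulated in \cite{F,FZ}.

\begin{cor}\label{cor:234}
Fix $p$ and $D$, and let $\tau,q\to\infty$. Then $\tau^2\gamma_0/(4\pi^2\sigma_D^2)$ converges, in probability for the random scans, to
\[
\text{\rm(a)}\ \ 1-\frac1p,\qquad\qquad\text{\rm(b)}\ \ 1-\frac1{p^2},\qquad\qquad\text{\rm(c)}\ \ 1 .
\]
At $50\%$ overlap these limits are in the ratio $2:3:4$. Scan {\rm(c)} is asymptotically optimal among all perturbations with the same mean square displacement.
\end{cor}

\begin{proof}
In (a) and (b), the increment $\delta_{j+e_\ell}-\delta_j$ takes each of the values $0$ and $-e_\ell$ with positive probability. By the law of large numbers, \eqref{coprime} holds with some $\alpha=\alpha(D)$ with probability tending to one. Each coordinate of $\bar\delta_j$ is the mean of $p$ independent variables in (a), and of $p^2$ in (b). So \eqref{Sigma} shows that $\Sigma$ tends to $(1-1/p)\sigma_D^2\,\mathrm{Id}$ and $(1-1/p^2)\sigma_D^2\,\mathrm{Id}$, respectively.

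In (c), the rows with $\omega_l=0$ contain the horizontal increments $0$ and $-e_1$, and likewise for columns. So \eqref{coprime} holds with $\alpha=(4D+2)^{-2}$. Also $\bar\delta_j=0$, and the mean product of the two coordinates is $\langle(-1)^k\omega_k\rangle^2=0$. Hence $\Sigma=\sigma_D^2\,\mathrm{Id}$.

The limits now follow from Theorem \ref{thm:sharp}, and optimality from Proposition \ref{prop:upper}.
\end{proof}

\begin{rmk}
For $p=2$, $\tau=30$ and $D=4$, Fannjiang and Zhang \cite[Figure 5(a)]{FZ} report the geometric convergence rates $r$ of alternating minimization. With the Gaussian objective they are $0.8258$ for {\rm(a)} and $0.7373$ for {\rm(b)}. With the Poisson objective they are $0.8236$ and $0.7205$. The corresponding ratios of the gaps $1-r$ are $1.51$ and $1.58$, close to the ratio $3/2$ of the strengths. We record this as an observation; we have not proved a relation between $\gamma_0$ and these rates.
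\end{rmk}

\section{Spirals and concentric circles}\label{sec:curved}

Identify $\R^2$ with $\mathbb C$, and let $L=bm$ set the spacing of the scan. The Fermat spiral and the concentric circles consist of the points
\begin{align}
Z&=L\sqrt j\,e^{2\pi\im j\varphi},&&1\le j\le N,\quad\varphi=(\sqrt5-1)/2,\label{fermat}\\
Z&=Lr\,e^{2\pi\im k/(5r)},&&1\le r\le R,\quad0\le k<5r,\label{circles}
\end{align}
respectively. The scan $\cT$ consists of the points $\lfloor Z\rfloor$, with both coordinates rounded down.

For $L=1$, each of the two infinite patterns is a Delone set: it has a positive minimal distance and a finite covering radius. This is elementary for \eqref{circles}. For \eqref{fermat} it follows from the theorem of Akiyama \cite{Akiyama} that $\{\sqrt j\,e^{2\pi\im j\varphi}\}$ is a Delone set exactly when $\varphi$ is badly approximable.

\begin{thm}\label{thm:curved}
There is $b_0>0$ such that, for each $b\in(0,b_0]$, there are $c_b>0$ and $m_b$ with the following property. For every $m\ge m_b$, the scans \eqref{fermat} and \eqref{circles} satisfy
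\[
\gamma\ge c_b
\]
once the number of positions exceeds some $N_0(b,m)$.
\end{thm}

\begin{proof}
Let $R_0$ be the Euclidean covering radius for $L=1$. Before rounding, the scan is the part of the infinite pattern in a disk of some radius $\varrho$. Let $\Omega$ be the concentric disk of radius $\varrho+2$. It contains $\cT$, and each of its points is within $2LR_0+4$ of $\cT$. Thus large scans have half overlap if $b\le b_0:=\min\{1/(16R_0),1/8\}$ and $m\ge32$. For large $m$ the rounding is injective, and $\kappa$ is bounded in terms of $b$.

By Theorem \ref{thm:general}, it suffices to fix $m$ and bound $\liminf_{N\to\infty}\beta$ below in terms of $b$ alone. In doing so we may pass to subsequences.

To at least a third of the points $Z$ we assign a successor $Z+s$ in the scan. Along a subsequence, the empirical law of $(Z\bmod\Z^2,\,s)$ will converge to the law of a random pair $(x,s)$ with two properties:
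\begin{enumerate}
\item[(i)] the law of $s$ is rotation invariant, and $L/2\le|s|_2\le7L$;
\item[(ii)] $(x+s\bmod\Z^2,\,s)$ has the same law as $(x,s)$.
\end{enumerate}

For \eqref{circles}, take the next point on the same circle. The step lengths tend to $2\pi L/5$, their directions are equally spaced, and consecutive steps differ by $O(L/r)$. This gives (i) and (ii).

For \eqref{fermat}, choose a Fibonacci number $F\in[\sqrt N,2\sqrt N]$. Then $F\varphi\equiv\eta$ modulo $1$ with $|\eta|\le1/F$. For $N/2\le j\le N-F$, let the successor of the $j$th point be the $(j+F)$th. The step is
\[
s_j=Le^{2\pi\im j\varphi}\Bigl(\frac F{2\sqrt j}+2\pi\im\eta\sqrt j+O(N^{-1/2})\Bigr).
\]
Pass to a subsequence on which $F/\sqrt N$ and $\eta\sqrt N$ converge. The pairs $(j/N,\,j\varphi\bmod1)$ are equidistributed, which gives (i). Also $s_{j+F}-s_j\to0$ uniformly, and replacing $j$ by $j+F$ changes the range of indices by $O(\sqrt N)$ elements. This gives (ii).

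Let $h\in\Z^2\setminus\{0\}$. By (ii),
\[
(e^{2\pi\im h\cdot s}-1)\,\E[e^{2\pi\im h\cdot x}\mid s]=0,
\]
and by (i), $h\cdot s\notin\Z$ almost surely. Hence $x$ is uniform on $[0,1)^2$ and independent of $s$.

The step between the rounded positions is $\lfloor x+s\rfloor$. This function takes finitely many values and is continuous at almost every $(x,s)$, so its empirical law converges. The mean of $|\chi_w(t'-t)-1|^2$ over our pairs therefore converges, uniformly in $w$, to
\[
G(w)^2:=\E\,|\chi_w(\lfloor x+s\rfloor)-1|^2 .
\]
These pairs are distinct and have $|t'-t|\le8L\le m$. By Lemma \ref{lem:chain}, it remains to bound $G(w)$ below for $2\pi/m\le|w|\le\pi$.

Let $J_0$ denote the Bessel function. Since $|w|_2|s|_2\ge\pi b$, property (i) gives
\[
\E\,|\chi_w(s)-1|^2=2-2\,\E J_0(|w|_2|s|_2)\ge2-2\sup_{r\ge\pi b}J_0(r)=:c_1^2>0 .
\]
Rounding changes each coordinate of $s$ by at most $1$, so $G(w)\ge c_1-2|w|$. This settles the range $|w|\le c_1/4$.

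In the remaining range the rounding itself supplies the bound. Say $c_1/4\le|w_1|\le\pi$. Given $s$ and $x_2$, the first coordinate of $\lfloor x+s\rfloor$ takes two consecutive values with probabilities $1-\{s_1\}$ and $\{s_1\}$, where braces denote the fractional part. By \eqref{var},
\[
G(w)^2\ge\E\bigl[\{s_1\}(1-\{s_1\})\bigr]\,|e^{\im w_1}-1|^2 .
\]
For a uniform angle $\Theta$, the law of $r\cos\Theta$ modulo $1$ tends to the uniform law as $r\to\infty$, since $J_0$ vanishes at infinity. The mean of $u(1-u)$ on $[0,1]$ is $1/6$. So the last expectation is at least $1/7$ once $L$ exceeds an absolute constant. Thus $G(w)$ is bounded below in terms of $b$ alone.
\end{proof}

\section{Conclusions}\label{sec:con}

Scans that all remove raster grid pathology can differ in strength by a factor of order $m^2$. Under half overlap, the strength is governed by one number, the tallest side peak of the local structure factor, which can be computed from the scan positions before any data are taken.

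For a slightly perturbed raster, what counts is how much the displacements differ among probes that illuminate the same pixels. Independent displacements do better in this respect than displaced rows and columns, and a balanced periodic pattern does better still. None of them avoids an error amplification of about $\tau/(2\pi\sigma)$. Strength independent of the probe size requires a growing variety of steps (Remark \ref{rmk:steps}), which large spirals and circles provide.

Two questions remain open. The threshold $N_0(b,m)$ in Theorem \ref{thm:curved} comes from a compactness argument, and an explicit bound would be useful in practice. It would also be valuable to prove lower bounds of the same order with the misfit of the Fourier magnitudes in place of the misfit of the exit waves.

\end{document}
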